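# Model-free conditional screening via one or two hyperplane cuts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conditional screening seeks the predictors that matter given a vector $W\in\mathbb R^q$ of predictors known to be important. Huo, Wen, and Yu (2020) condition on $W$ by thresholding its coordinates and averaging over the thresholds. We ask how many simultaneous thresholds are needed for no active predictor to be lost, when every linear combination of $W$ may be thresholded at every level. Two suffice, for every $q$ and every distribution. For one threshold, the answer depends on the parity of $q$. If $q$ is odd and $W$ has a square-integrable density given the remaining predictors, no predictor with a monotone effect is lost. If $q$ is even, a predictor with a strictly increasing effect can be independent of the response on every half-space. For bounded $W$ under Sobolev smoothness, we give a polynomial lower bound for the signal retained by two thresholds. No fixed number of thresholds improves its exponent, and orthants give a worse one when $q\ge2$. Sure screening follows for sub-Gaussian predictors under a minimum signal condition.

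**KEYWORDS** Conditional screening; conditional independence; Cramér–Wold theorem; Radon transform; sufficient dimension reduction

**MATHEMATICS SUBJECT CLASSIFICATION** 62G05; 62H20; 44A12

## 1. Introduction

When predictors far outnumber observations, an analysis often begins by discarding most of them. Fan and Lv (2008) introduced sure independence screening, which aims to do so while keeping every active predictor. Barut, Fan, and Verhasselt (2016) showed that conditioning on known important predictors $W\in\mathbb R^q$ can reveal predictors whose marginal effects cancel. Their method assumes a generalised linear model. Lu and Lin (2020) gave a model-free alternative based on conditional distance correlation.

Huo et al. (2020) proposed a model-free method that needs no smoothing over $W$. It combines trace pursuit (Yu, Dong, and Zhu 2016) with the discretisation of Feng, Wen, Yu, and Zhu (2013). Each coordinate of $W$ is thresholded, dependence is measured within the resulting $2^q$ cells, and the measurements are averaged over the thresholds. Since the cells become sparse as $q$ grows, these authors also threshold one coordinate at a time.

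This raises a question. How coarse can the partitions be before an active predictor becomes invisible in all of them? We shall see that coordinate thresholds must use all $q$ coordinates at once. We therefore allow *cuts* $I(u^\top W\le t)$ in arbitrary directions, as suggested by the theorem of Cramér and Wold (1936). That device is familiar in model checking (Escanciano 2006) and dimension reduction (Li, Wen, and Zhu 2008). It does not apply directly here, because independence within a cell is a quadratic constraint on the distribution.

We obtain three results.

1. Two simultaneous cuts never hide an active predictor. Four cells can thus replace $2^q$, without assumptions on the distribution.
2. Among laws with a square-integrable conditional density for $W$, one cut retains every monotone predictor if and only if $q$ is odd. It retains every active predictor if and only if $q=1$.
3. For bounded $W$ and Sobolev smoothness $s$, a conditional signal of size $\delta$ gives a two-cut screening utility of order at least $\delta^{2+(q+1)/s}$. This exponent is sharp. With orthants, the same utility can be $O(\delta^{2+2q/s})$.

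The closest earlier work concerns collapsibility. By an identity of Yule (1903), if two variables are independent both marginally and given a binary variable, one of them is independent of that variable; see also Birch (1963). Geiger and Heckerman (1990) gave related results for several binary or Gaussian variables. Ducharme and Lepage (1986) and Ma, Xie, and Geng (2006) characterised collapsibility over all subsets or intervals of a background variable, and Theorem 3.1 below is a multivariate relative of their results. Recent justifications of discretised conditioning let the partition become arbitrarily fine (Kang, Mao, and Ma 2026; Zhou and Zhang 2026). Our partitions keep two or four cells, which cannot shrink to points in $\mathbb R^q$ when $q\ge2$.

The parity effect comes from the Radon transform. Its inversion is local in odd dimensions (Helgason 1999), while its interior problem has many solutions in even dimensions (Natterer 1986). These facts, and the projective invariance that we also use, are classical. To our knowledge, their consequences for conditional independence are new.

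Section 2 reviews discretised conditioning. Section 3 states the main results, Section 4 gives explicit examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Partial sufficient dimension reduction by discretisation

Let $Y$ be the response and $\mathbf X=(X_1,\dots,X_p)^\top$ the candidate predictors. The partial central subspace (Chiaromonte, Cook, and Li 2002) is the intersection of the subspaces $\mathcal S$ with $Y\perp\!\!\!\perp\mathbf X\mid(P_{\mathcal S}\mathbf X,W)$. Feng et al. (2013) replace $W$ by

$$W(t)=\{I(W_1\le t_1),\dots,I(W_q\le t_q)\}$$

and combine the subspaces obtained for different $t$.

Equation (3) of Huo et al. (2020) identifies this combination with the partial central subspace. Equality requires further assumptions. Indeed, let $X=W+e_1$ and $Y=W+e_2$, with $W,e_1,e_2$ independent standard normal. Then $Y\perp\!\!\!\perp X\mid W$, but $X$ and $Y$ are positively correlated on every half-line. Li, Tan, Wen, and Yu (2019) also report difficulties when $\mathbf X$ and $W$ are related.

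Screening can tolerate such false positives, so our concern is with false negatives. These arise as soon as a coordinate is left out.

**Proposition 2.1:** *Let $(X,W_1,\dots,W_q,Y)$ be normal with unit variances, correlation $1/2$ between neighbours in this list, and all other correlations zero. The partial correlation of $X$ and $Y$ given $W$ is $(-1)^q/(q+2)$. However, $X$ and $Y$ are independent given any collection of coordinate thresholds that leaves some coordinate of $W$ unused.*

For $q\ge2$, thresholding one coordinate at a time can therefore miss an active predictor even in a normal linear model.

## 3. Conditional screening through hyperplane cuts

For a unit vector $u$, write $V_{u,t}=\{w:u^\top w\le t\}$. Any $k$ half-spaces divide $\mathbb R^q$ into $2^k$ *cells*, some possibly empty. For random vectors $X$ and $Z$, consider the property

$$Y\perp\!\!\!\perp X\mid\{Z,\ I(W\in V_1),\dots,I(W\in V_k)\}\quad\text{for all half-spaces }V_1,\dots,V_k.\tag{$\mathrm I_k$}$$

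Dimension reduction corresponds to $(X,Z)=(\mathbf X,P_{\mathcal S}\mathbf X)$. Variable selection corresponds to $(X,Z)=(X_j,\mathbf X_{-j})$, where $\mathbf X_{-j}$ omits $X_j$.

**Theorem 3.1:** *Property $(\mathrm I_2)$ holds if and only if, for almost every $z$, the conditional law given $Z=z$ satisfies $X\perp\!\!\!\perp(Y,W)$ or $Y\perp\!\!\!\perp(X,W)$. In particular, $(\mathrm I_2)$ implies $Y\perp\!\!\!\perp X\mid(Z,W)$.*

A reduction that is sufficient given every pair of cuts is thus sufficient given $W$. A single cut is more delicate.

**Theorem 3.2:** *Let $q$ be odd. Suppose that $(\mathrm I_1)$ holds and that $W$ has a conditional density $\rho(w\mid Z)$.*

*(a) If $q=1$, then $Y\perp\!\!\!\perp X\mid(Z,W)$.*

*(b) If $\int\rho(w\mid Z)^2dw<\infty$ almost surely, then, for all bounded $f,g$ and for $Q=1$,*

$$\int Q(w)\rho(w\mid Z)^2\operatorname{Cov}\{f(X),g(Y)\mid Z,W=w\}\,dw=0\quad\text{almost surely}.\tag{1}$$

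*If $\int(1+|w|)^{q+1}\rho(w\mid Z)^2dw<\infty$ almost surely, then (1) holds for every polynomial $Q$ of degree at most $q+1$.*

*(c) For each odd $q\ge3$, there is a law satisfying $(\mathrm I_1)$, with $Z$ constant and $W$ standard normal, for which (1) fails for a polynomial of degree $q+2$.*

By part (b), a nonzero conditional covariance of constant sign is always exposed by some cut. Under the stronger integrability condition, so is one whose sign follows a polynomial of degree at most $q+1$. In even dimensions, the conclusion fails already for constant sign.

**Theorem 3.3:** *Let $q$ be even and $0<R\le\infty$. Let $\rho$ be a density that is continuous and positive on $\{|w|<R\}$ and zero elsewhere. There is a law of $(X,Y,W)$, with $W\sim\rho$ and with $X$ and $Y$ each standard normal, such that:*

*(a) $X$ and $Y$ are independent given $I(W\in V)$, for every half-space $V$;*

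*(b) for almost every $w$ and every $y$, $\Pr(Y>y\mid X=x,W=w)$ is strictly increasing in $x$.*

Since (a) asserts full independence, no choice of dependence measure within the cells can repair the failure.

Call $X_j$ *active* if $Y\perp\!\!\!\perp X_j\mid(\mathbf X_{-j},W)$ fails. Call it *monotone* if, for some bounded $g$, the function $E\{g(Y)\mid\mathbf X,W\}$ is nondecreasing in $X_j$ and is not almost surely a function of $(\mathbf X_{-j},W)$. An active predictor is *hidden from $k$ cuts* if $(\mathrm I_k)$ holds with $(X,Z)=(X_j,\mathbf X_{-j})$.

**Corollary 3.1:** *Over the laws for which $W$ has an almost surely square-integrable density given $\mathbf X_{-j}$, the least number of cuts that never hides $X_j$ is as follows.*

| | $q=1$ | $q=3,5,\dots$ | $q=2,4,\dots$ |
|---|---|---|---|
| $X_j$ monotone | 1 | 1 | 2 |
| $X_j$ active | 1 | 2 | 2 |

We next measure how much signal the cuts retain. From now on $Z$ is constant and $W$ lies in the unit ball. Partition the range of $Y$ into slices $J_1,\dots,J_H$, put $R_h=I(Y\in J_h)$, and let

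$$\Delta_{jh}(C)=\Pr(W\in C)\operatorname{Cov}(X_j,R_h\mid W\in C),$$

with value zero on null cells. A *random cut* is given by $V_{U,T}$, where $U$ and $T$ are independent and uniform on the unit sphere and on $[-2,2]$. Define the utility

$$\omega_j^{(k)}=E\sum_C\sum_{h=1}^H\Delta_{jh}(C)^2,\tag{2}$$

where $C$ runs over the cells of $k$ independent random cuts. Define $\omega_j^{\rm orth}$ in the same way from the $2^q$ orthants at a random vertex with any distribution.

Within a cell, the trace of the sliced inverse regression kernel (Li 1991) for $X_j$ is a positively weighted sum of the $\Delta_{jh}(C)^2$. Hence (2) is a reweighted form of the first-step criterion of conditional trace pursuit. We compare it with the conditional signals

$$\delta_j^{(2)}=\max_hE\{\rho(W)|\operatorname{Cov}(X_j,R_h\mid W)|\},\qquad
\delta_j^{(1)}=\max_h\big|E\{\rho(W)\operatorname{Cov}(X_j,R_h\mid W)\}\big|,$$

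where $\rho$ is the density of $W$.

**Condition 3.1:**

(a) The numbers $q$ and $H$ are fixed, $W$ has a density $\rho$ supported in the unit ball, and each $X_j$ has mean zero and variance one.

(b) There are constants $s>0$ and $L$ such that, for all $j,h$ and $G\in\{1,X_j,R_h,X_jR_h\}$, the function $\phi(w)=\rho(w)E(G\mid W=w)$ satisfies
$$\|\phi\|_{(s)}^2:=\int(1+|\xi|^2)^s|\widehat\phi(\xi)|^2d\xi\le L^2.$$

Here $\widehat\phi$ is the Fourier transform, so (b) is Sobolev smoothness on all of $\mathbb R^q$. Normality, linear conditional means and equal variances across cells are not required. Put

$$\nu_2=2+\frac{q+1}s,\qquad\nu_1=2+\frac{2(q+1)}s.$$

**Theorem 3.4:** *Under Condition 3.1, there is $c=c(q,s,L)>0$ such that:*

*(a) $\omega_j^{(2)}\ge c\{\delta_j^{(2)}\}^{\nu_2}$;*

*(b) if $q$ is odd and $s$ is an integer, then $\omega_j^{(1)}\ge c\{\delta_j^{(1)}\}^{\nu_1}$.*

*Moreover:*

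*(c) for all $q$ and $s$, there is a sequence of laws satisfying Condition 3.1 with a common $L$ along which $0<\delta=\delta_j^{(2)}\to0$, $\omega_j^{(k)}=O(\delta^{\nu_2})$ for every fixed $k$, and $\omega_j^{\rm orth}=O(\delta^{2+2q/s})$.*

Two cuts therefore attain the best exponent available to (2). For $q\ge2$, orthants lose a further factor of at least $\delta^{(q-1)/s}$ in the worst case.

Given $n$ independent observations, draw $n$ independent $k$-tuples of random cuts. Estimate (2) by averaging over these tuples, with $\Delta_{jh}$ computed under the empirical distribution. Let $\widehat{\mathcal A}$ contain the indices of the $\min(d_n,p)$ largest estimates. Write $\mathcal A$ for the active set and $\lambda_{\max}$ for the largest eigenvalue of $\operatorname{Var}(\mathbf X)$.

**Theorem 3.5:** *Assume Condition 3.1 and that the $X_j$ are uniformly sub-Gaussian. Let $k=2$, or let $k=1$ with $q$ odd and $s$ an integer. Suppose that*

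$$\min_{j\in\mathcal A}\delta_j^{(k)}\ge a_0n^{-b_0},\qquad\log p\le a_1n^{b_1},\qquad\nu_kb_0+b_1<1,$$

*for constants $a_0,a_1,b_1>0$ and $b_0\ge0$. There is a constant $K$ such that $\Pr(\mathcal A\subseteq\widehat{\mathcal A})\to1$ whenever $d_n\ge K\lambda_{\max}n^{\nu_kb_0}$.*

Condition 3.1(a) of Huo et al. (2020) assumes a lower bound on the signal after discretisation. Theorem 3.5 assumes one on the signal given $W$ itself, and Theorem 3.4 shows that it survives.

## 4. Examples

### 4.1. A hidden effect in the plane

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\tau=2\Phi-1$. The counterexamples in Theorems 3.2 and 3.3 have densities of the form

$$\rho(w)\varphi(x)\varphi(y)\{1+a(w)\tau(x)+b(w)\tau(y)\}.\tag{3}$$

For a simple instance, take $W$ uniform on the disc of radius 2, and set

$$h(r)=(4-r)_+^{1/2}-3(3-r)_+^{1/2}+3(2-r)_+^{1/2}-(1-r)_+^{1/2},$$

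$$a(w)=-\tfrac14w_1I(|w|<1),\qquad b(w)=\tfrac1{16}w_1h(|w|^2).$$

The integral of $a$ over $V_{u,t}$ vanishes for $|t|\ge1$. By (A7), the integral of $b$ vanishes for $|t|\le1$. Also, $|h|\le2$, and $h>0$ on $[0,1)$ because it is a third difference of the square root there.

By Lemma A.3, $X$ and $Y$ are independent on every half-plane. Yet the effect of $X$ is strictly increasing for almost every $w$ in the unit disc, and zero outside it.

Now append an independent standard normal coordinate to $W$. The dimension becomes three, so Corollary 3.1 shows that some single cut exposes $X$. Appending a constant coordinate leaves $X$ hidden. Thus the density assumption in the corollary cannot simply be dropped.

### 4.2. Conditioning on the projections themselves

One might expect conditioning on $u^\top W$ to be safer than thresholding it. Take $q\ge2$, $W\sim N(0,I_q)$, $a(w)=e^{-|w|^2/2}/3$ and $\lambda=(3/4)^{(q-1)/2}$. For $x,y\in\{-1,1\}$, let

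$$\Pr(X=x,Y=y\mid W=w)=\tfrac14\{1+a(w)x-a(w)y-\lambda a(w)^2xy\}.$$

Gaussian integration gives $\lambda E\{a(W)^2\mid u^\top W\}=[E\{a(W)\mid u^\top W\}]^2$. Hence $X\perp\!\!\!\perp Y\mid u^\top W$ for every unit vector $u$. Nevertheless, $\operatorname{Cov}(X,Y\mid W)=(1-\lambda)a(W)^2>0$.

Exact conditioning on projections can therefore hide a monotone predictor in every dimension $q\ge2$, including the odd dimensions in which a cut finds it.

## 5. Conclusions

Two hyperplane cuts retain every active predictor. Given a square-integrable conditional density, one cut retains every monotone predictor exactly when the number of conditioning variables is odd.

The identification results allow exact conditioning on other predictors, but the screening theorem ranks predictors individually given $W$. It does not cover the linear adjustments made in later steps of forward trace pursuit. The sharpness in Theorem 3.4 concerns the utility (2) and is not a minimax statement about all procedures. We have not determined whether $\nu_1$ is sharp.

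## Appendix

**Proof of Proposition 2.1:** Put $N=q+2$. For $i\le j$, entry $(i,j)$ of the inverse covariance matrix is $2(-1)^{i+j}i(N+1-j)/(N+1)$. This gives the partial correlation. If $W_i$ is unused, the blocks $(X,W_1,\dots,W_{i-1})$ and $(W_{i+1},\dots,W_q,Y)$ are independent. Each threshold is a function of one block, so conditioning on the thresholds preserves their independence. ■

For centred square-integrable $f=f(X)$ and $g=g(Y)$, put $\sigma=E(fg)$. Let $\mu$ be the law of $W$, and define three signed measures of total mass zero:

$$\alpha(C)=E\{fI(W\in C)\},\quad\beta(C)=E\{gI(W\in C)\},\quad\gamma(C)=E\{(fg-\sigma)I(W\in C)\}.$$

With $0/0=0$,

$$\Delta(C):=\mu(C)\operatorname{Cov}(f,g\mid W\in C)=\sigma\mu(C)+\gamma(C)-\frac{\alpha(C)\beta(C)}{\mu(C)}.\tag{A1}$$

If $W$ has density $\rho$, these measures have densities $\dot\alpha,\dot\beta,\dot\gamma$, and

$$\rho^2\operatorname{Cov}(f,g\mid W=\cdot)=\sigma\rho^2+\rho\dot\gamma-\dot\alpha\dot\beta.\tag{A2}$$

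**Lemma A.1:** *Let $V,V'$ be half-spaces and $v=\mu(V)$. Then*

$$\begin{aligned}\alpha(V)\beta(V)&=v(1-v)\{\sigma-\Delta(V)-\Delta(V^c)\},\\ \gamma(V)&=v\Delta(V)-(1-v)\Delta(V^c)+(1-2v)\sigma.\end{aligned}\tag{A3}$$

*With $C$ running over the four cells of $V,V'$,*

$$|\alpha(V)\beta(V')|\le2|\alpha(V)\beta(V)|+2\sum_C|\alpha(C)\beta(C)|.\tag{A4}$$

**Proof of Lemma A.1:** The measures $\alpha,\beta,\gamma$ change sign under complementation. Applying (A1) to $V$ and $V^c$ gives (A3), whose first line is Yule's identity.

Label the two cells in $V$ as $C_1,C_2$, with $|\alpha(C_1)|\ge|\alpha(V)|/2$. Since $\beta(C_2)=\beta(V)-\beta(C_1)$, both cells satisfy

$$|\alpha(V)\beta(C_i)|\le|\alpha(V)\beta(V)|+2|\alpha(C_1)\beta(C_1)|.$$

The same argument applies in $V^c$. Adding the bounds for $V\cap V'$ and $V^c\cap V'$ proves (A4). ■

**Proof of Theorem 3.1:** We begin with a reduction valid for $k=1,2$. Apply $(\mathrm I_k)$ to a countable dense family of half-spaces. For almost every $z$, the law given $Z=z$ then makes $X$ and $Y$ independent on all the corresponding non-null cells. Fix such a $z$ and work under this law, with $f,g$ bounded and centred.

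Call a half-space regular if its boundary is $\mu$-null. Dominated convergence gives $\sigma=0$, and $\Delta(C)=0$ for every cell of $k$ regular half-spaces. In each direction, all but countably many half-spaces are regular. By the Cramér–Wold theorem, a finite signed measure that vanishes on them is zero. Thus (A3) yields

$$\sigma=0,\qquad\gamma=0,\qquad\alpha(V)\beta(V)=0\ \text{ for all regular }V.\tag{A5}$$

For $k=2$, (A1) now gives $\alpha(C)\beta(C)=0$ on every cell. By (A4), $\alpha(V)\beta(V')=0$ for all regular $V,V'$. Hence $\alpha=0$ or $\beta=0$.

This holds for every pair $f,g$. So either $\alpha=0$ for all $f$, or $\beta=0$ for all $g$. Together with $\sigma=0$ and $\gamma=0$, the first case gives $X\perp\!\!\!\perp(Y,W)$ and the second gives $Y\perp\!\!\!\perp(X,W)$. Conversely, either relation makes $X$ and $Y$ independent given any function of $W$. ■

For $\phi\in L^1(\mathbb R^q)$, put

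$$S_\phi(u,t)=\tfrac12\int\operatorname{sgn}(t-u^\top w)\phi(w)\,dw.$$

If $\int\phi=0$, this equals $\int_{V_{u,t}}\phi$. It is absolutely continuous in $t$. Its derivative is the Radon transform of $\phi$, whose Fourier transform in $t$ is $r\mapsto\widehat\phi(ru)$.

**Lemma A.2:** *Let $q=2m-1$ and let $\phi,\psi\in L^1\cap L^2$ be real. Then*

$$\int\phi\psi=\frac1{2(2\pi)^{q-1}}\int_{|u|=1}\int_{\mathbb R}\partial_t^mS_\phi\ \partial_t^mS_\psi\,dt\,du.\tag{A6}$$

*If $S_\phi S_\psi\equiv0$, then $\int\phi\psi=0$.*

**Proof of Lemma A.2:** Plancherel's theorem in polar coordinates gives

$$\int\phi\psi=\frac1{2(2\pi)^q}\int_{|u|=1}\int_{\mathbb R}|r|^{q-1}\widehat\phi(ru)\overline{\widehat\psi(ru)}\,dr\,du.$$

Here $|r|^{q-1}=r^{2(m-1)}$. Taking $\psi=\phi$ and using the boundedness of $\widehat\phi$, we see that $S_\phi(u,\cdot)$ has square-integrable derivatives of orders $1,\dots,m$ for almost every $u$. Plancherel's theorem in $t$ now gives (A6).

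The derivative of a locally absolutely continuous function vanishes almost everywhere on its zero set. By iteration, $\partial_t^mS_\phi=0$ almost everywhere on $\{S_\phi=0\}$, and likewise for $\psi$. This proves the last assertion. ■

**Lemma A.3:** *Suppose that $|a|+|b|\le1/2$, that $\int a\rho=\int b\rho=0$, and that $(\int_Va\rho)(\int_Vb\rho)=0$ for every half-space $V$. Then (3) is a density with marginals $\rho,\varphi,\varphi$ that satisfies $(\mathrm I_1)$ with $Z$ constant. Moreover,*

$$\operatorname{Cov}\{\tau(X),\tau(Y)\mid W=w\}=-a(w)b(w)/9,$$

*and $\Pr(Y>y\mid X=x,W=w)$ is strictly increasing in $x$ wherever $a(w)b(w)<0$.*

**Proof of Lemma A.3:** The marginals and covariance follow from $\int\tau\varphi=0$ and $\int\tau^2\varphi=1/3$. After integrating (3) over $V$ or $V^c$, at least one of the two terms containing $\tau$ disappears. The result factorises in $x$ and $y$. Finally,

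$$\Pr(Y>y\mid X=x,W=w)=1-\Phi(y)+\frac{b(w)\Phi(y)\{1-\Phi(y)\}}{1+a(w)\tau(x)}.\qquad■$$

**Proof of Theorem 3.2:** Condition on $Z$ as above. Every half-space is regular. By (A5) and (A2),

$$S_{\dot\alpha}S_{\dot\beta}\equiv0,\qquad\rho^2\operatorname{Cov}(f,g\mid W=\cdot)=-\dot\alpha\dot\beta.$$

(a) For $q=1$, the functions $S_{\dot\alpha}(1,\cdot)$ and $S_{\dot\beta}(1,\cdot)$ have derivatives $\dot\alpha$ and $\dot\beta$. Their zero sets cover the line, so $\dot\alpha\dot\beta=0$ almost everywhere. Now let $f,g$ run over countable determining classes.

(b) Both $|\dot\alpha|$ and $|\dot\beta|$ are bounded by multiples of $\rho$, so Lemma A.2 proves the case $Q=1$.

For the general case, fix $v\in\mathbb R^q$ and put $D(w)=1+v^\top w$. The map $\Psi(w)=w/D(w)$ is a diffeomorphism between open sets of full measure, with Jacobian $D^{-(q+1)}>0$. For $\phi\in\{\dot\alpha,\dot\beta\}$, define

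$$\phi_v(\Psi(w))=\operatorname{sgn}\{D(w)\}D(w)^{q+1}\phi(w).$$

Then $\|\phi_v\|_1=\|\phi\|_1$, $\|\phi_v\|_2^2=\int D^{q+1}\phi^2<\infty$, and

$$S_{\phi_v}(u,t)=\tfrac12\int\operatorname{sgn}\{t-(u-tv)^\top w\}\phi(w)\,dw.$$

This is zero if $u=tv$. Otherwise it is the integral of $\phi$ over a half-space that does not depend on $\phi$. Hence $S_{\dot\alpha_v}S_{\dot\beta_v}\equiv0$, and Lemma A.2 gives

$$0=\int\dot\alpha_v\dot\beta_v=\int(1+v^\top w)^{q+1}\dot\alpha(w)\dot\beta(w)\,dw.$$

Comparing coefficients in $v$ proves (1) for every monomial of degree at most $q+1$.

(c) Write $q=2l+1$. For $\chi\in C_c^\infty(0,\infty)$, integrating two coordinates at a time gives

$$\int_{u^\top w=t}\chi^{(l)}(|w|^2)=(-\pi)^l\chi(t^2).$$

Choose $\chi_1\in C_c^\infty(0,\infty)$ with $\chi_1(r)=\sqrt r$ on $[1,4]$. Choose $\eta\in C_c^\infty(1,2)$ with $\int\eta\ne0$, and put $\chi_2(r)=\eta'(\sqrt r)$. Define

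$$\phi_1(w)=\partial_1\partial_2\partial_3\{\chi_1^{(l)}(|w|^2)\}=8w_1w_2w_3\,\chi_1^{(l+3)}(|w|^2),\qquad\phi_2(w)=\chi_2^{(l)}(|w|^2).$$

The Radon transform turns $\partial_i$ into $u_i\partial_t$. Therefore

$$\int_{V_{u,t}}\phi_1=(-\pi)^lu_1u_2u_3\,\partial_t^2\{\chi_1(t^2)\},\qquad\int_{V_{u,t}}\phi_2=(-\pi)^l\operatorname{sgn}(t)\eta(|t|).$$

The first expression vanishes for $1\le|t|\le2$, and the second vanishes elsewhere. Both functions have total integral zero. Let $\rho$ be the standard normal density, and apply Lemma A.3 with $a$ and $b$ small positive multiples of $\phi_1/\rho$ and $\phi_2/\rho$.

Take $Q(w)=w_1w_2w_3|w|^{2l}$, which has degree $q+2$. On the support of $\phi_2$, the function $\phi_1$ is a nonzero multiple of $w_1w_2w_3|w|^{-2l-5}$. In polar coordinates with $r=|w|^2$, the integral $\int Q\phi_1\phi_2$ is thus a nonzero multiple of

$$\int r^l\chi_2^{(l)}(r)\,dr=(-1)^ll!\int\chi_2=2(-1)^{l+1}l!\int\eta\ne0.\qquad■$$

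Now let $q$ be even and $d=q/2+1$. Applying the divergence theorem to $\partial_1(\theta-|w|^2)_+^{3/2}$ gives, for $\theta>0$ and a constant $c_q>0$,

$$\int_{V_{u,t}}w_1(\theta-|w|^2)_+^{1/2}dw=-c_qu_1(\theta-t^2)_+^d.\tag{A7}$$

For an open interval $J\subset(0,\infty)$, let $\mathcal E(J)$ be the linear space of finite sums

$$h(r)=\sum_ic_i(\theta_i-r)_+^{1/2},\qquad\theta_i\in J,\qquad\sum_ic_i\theta_i^k=0\quad(0\le k\le d).$$

Since $d$ is an integer, (A7) shows that

$$\int_{V_{u,t}}w_1h(|w|^2)\,dw=0\qquad\text{for }h\in\mathcal E(J)\text{ and }t^2\notin J.\tag{A8}$$

**Lemma A.4:** *Let $h\in\mathcal E(J)$ be nonzero, with largest knot $e$, and let $J'$ be an open interval with $\inf J'>e$. There is $\tilde h\in\mathcal E(J')$ such that $h\tilde h>0$ on $[0,e)$ outside a finite set.*

**Proof of Lemma A.4:** We first show that the restrictions of $\mathcal E(J')$ are dense in $C^1[0,e]$. Let a continuous linear functional $\Lambda$ annihilate them. For $\theta>e$, the function

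$$F(\theta)=\Lambda(\sqrt{\theta-r})=\sum_{k\ge0}(-1)^k\binom{1/2}k\Lambda(r^k)\theta^{1/2-k}$$

is analytic. Its divided differences of order $d+1$ vanish on $J'$. Hence it is a polynomial on $J'$, and so on $(e,\infty)$.

If $k$ were the first index with $\Lambda(r^k)\ne0$, then $F(\theta)\sim c\theta^{1/2-k}$ as $\theta\to\infty$, with $c\ne0$. No polynomial behaves in this way. Thus $\Lambda$ annihilates all polynomials, so $\Lambda=0$. The Hahn–Banach theorem gives density.

Next, take the knots of $h$ distinct, with nonzero coefficients. Between $\theta_i$ and the preceding knot (or zero), $h$ is the restriction of a function of $v=\sqrt{\theta_i-r}$ that is analytic on $\mathbb R$ and has derivative $c_i\ne0$ at $v=0$. So $h$ has finitely many zeros in $[0,e]$.

Let $z_1,\dots,z_N\in(0,e)$ be the points where $h$ changes sign. Choose the sign of $P(r)=\pm\prod_i(r-z_i)$ so that $Ph\ge0$. By density, evaluation at these points maps $\mathcal E(J')$ onto $\mathbb R^N$. After a finite-dimensional correction, we may therefore approximate $P$ arbitrarily well in $C^1[0,e]$ by $\tilde h\in\mathcal E(J')$ vanishing at every $z_i$. The zeros of $P$ are simple, so the mean value theorem gives $|\tilde h-P|\le|P|/2$ for a close enough approximation. ■

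**Proof of Theorem 3.3:** Choose successive bounded open intervals $J_1,J_2,\dots$, with disjoint closures in $(0,R^2)$ and endpoints increasing to $R^2$. Start with a nonzero $h_1\in\mathcal E(J_1)$, and obtain $h_{i+1}\in\mathcal E(J_{i+1})$ from $h_i$ by Lemma A.4. Let $e_i$ be the largest knot of $h_i$.

For every $r\in[0,R^2)$ outside a countable set, the numbers $h_i(r)$ with $e_i>r$ are nonzero and have a common sign. All the others vanish. Define

$$a(w)=\sum_{i\text{ odd}}\frac{\eta_iw_1h_i(|w|^2)}{\rho(w)},\qquad b(w)=-\sum_{i\text{ even}}\frac{\eta_iw_1h_i(|w|^2)}{\rho(w)}.$$

Each term has compact support in $\{|w|<R\}$, so we can choose $\eta_i>0$ to bound it by $2^{-i-1}$. Then $|a|+|b|\le1/2$, and $ab<0$ almost everywhere in $\{|w|<R\}$.

Both $a\rho$ and $b\rho$ are odd and so integrate to zero. By (A8), $\int_{V_{u,t}}a\rho$ can be nonzero only if $t^2$ lies in an odd-numbered interval. Similarly, $\int_{V_{u,t}}b\rho$ can be nonzero only if $t^2$ lies in an even-numbered one. Lemma A.3 completes the proof. ■

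**Proof of Corollary 3.1:** Proposition 2.1 shows that zero cuts never suffice, and Theorem 3.1 shows that two always do. Theorems 3.2(a), 3.2(c) and 3.3 settle all the entries except that for monotone predictors with odd $q\ge3$.

For that entry, put $Z=\mathbf X_{-j}$, $G(X_j)=E\{g(Y)\mid X_j,Z,W\}$ and $f=\arctan$. Let $X_j'$ be a conditionally independent copy of $X_j$ given $(Z,W)$. Then

$$2\operatorname{Cov}\{f(X_j),g(Y)\mid Z,W\}=E\big[\{f(X_j)-f(X_j')\}\{G(X_j)-G(X_j')\}\mid Z,W\big].$$

This is nonnegative, and it is positive with positive probability. So (1) fails for $Q=1$, and $(\mathrm I_1)$ cannot hold. ■

**Lemma A.5:** *Let $m,s$ be positive integers, and let $A,B$ have square-integrable derivatives of orders $0,\dots,m+s$ on $\mathbb R$. There is $K=K(m,s)$ such that, for every $\eta>0$,*

$$\|A^{(m)}B^{(m)}\|_1\le K\eta^{-2m}\|AB\|_1+K\eta^s\big(\|A^{(m+s)}\|_2\|B^{(m)}\|_2+\|A^{(m)}\|_2\|B^{(m+s)}\|_2\big).$$

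**Proof of Lemma A.5:** By scaling, take $\eta=1$. By the Cauchy–Schwarz inequality, it suffices to prove the bound with all norms taken on one unit interval.

Let $P_A$ be the Taylor polynomial of $A$ of degree $m+s-1$ at the left endpoint. Both $\|A-P_A\|_2$ and $\|(A-P_A)^{(m)}\|_2$ are at most $\|A^{(m+s)}\|_2$. Define $P_B$ similarly. By compactness, there is $\kappa\in(0,1]$ such that all polynomials $P,\tilde P$ of degree below $m+s$ satisfy

$$\|P\tilde P\|_1\ge\kappa\|P\|_2\|\tilde P\|_2,\qquad\kappa\|P^{(m)}\|_2\le\|P\|_2.$$

If $\|A^{(m+s)}\|_2\ge\kappa\|P_A\|_2/6$, then $\|A^{(m)}\|_2\le K\|A^{(m+s)}\|_2$, and the bound follows from the Cauchy–Schwarz inequality. The same holds with $A$ and $B$ exchanged.

In the remaining case, expanding $AB$ around $P_AP_B$ gives $\|AB\|_1\ge\kappa\|P_A\|_2\|P_B\|_2/2$. Also, $\|A^{(m)}\|_2\le K\|P_A\|_2$ and $\|B^{(m)}\|_2\le K\|P_B\|_2$. The bound follows again. ■

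**Proof of Theorem 3.4:** Take $f=X_j$ and $g=R_h-ER_h$. Then $\dot\alpha,\dot\beta,\dot\gamma$ have Sobolev norms at most $3L$. Constants $K$ below depend only on $q,s,L$. Write $\epsilon_k^2=E\sum_C\Delta(C)^2$ for $k$ random cuts, and $\|\alpha\|_*^2=E\{\alpha(V)^2\}$ for one random cut $V$.

With $\bar R_{h,C}=E(R_h\mid W\in C)$, we have

$$\Delta_{jh}(C)=E(X_j\zeta),\qquad\zeta=(R_h-\bar R_{h,C})I(W\in C),\qquad E\zeta^2\le\Pr(W\in C,Y\in J_h).\tag{A9}$$

It follows that $\epsilon_k^2\le\omega_j^{(k)}\le1$. A random hyperplane misses the unit ball with probability $1/2$, so $|\sigma|\le\sqrt2\epsilon_1\le2\epsilon_2$. By (A3),

$$\|\gamma\|_*\le3\epsilon_1,\qquad E\{\alpha(V)^2\beta(V)^2\}\le\epsilon_1^2.\tag{A10}$$

For $\phi$ supported in the unit ball with $\int\phi=0$, Plancherel's theorem gives

$$\int_{|u|=1}\int_{\mathbb R}|\partial_t^iS_\phi|^2dt\,du=\frac1\pi\int|\xi|^{2i-q-1}|\widehat\phi(\xi)|^2d\xi,\qquad i=0,1,\dots.\tag{A11}$$

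Put $\vartheta=2s/(2s+q+1)=2/\nu_2$. Using (A11) with $i=0$ and Hölder's inequality, we get

$$\|\dot\alpha\|_2\le K\|\alpha\|_*^\vartheta\|\dot\alpha\|_{(s)}^{1-\vartheta},\tag{A12}$$

and likewise for $\beta$ and $\gamma$.

(a) Two points $w,w'$ of the unit ball both lie in $V$ with probability $\Gamma(w-w')$, where

$$\Gamma(w)=\tfrac12-\kappa_q|w|,\qquad\kappa_q=E|U_1|/8.$$

This is the usual link between half-spaces and distance kernels (Baringhaus and Franz 2004). We have $\Gamma^2=\Gamma-\tfrac14+\kappa_q^2|w|^2$, and $\gamma$ has total mass zero. For independent random cuts $V,V'$, therefore,

$$E\{\gamma(V\cap V')^2\}=\iint\Gamma(w-w')^2\,d\gamma\,d\gamma=\|\gamma\|_*^2-2\kappa_q^2\Big|\int w\,d\gamma\Big|^2\le\|\gamma\|_*^2.$$

By symmetry, the same bound holds for each of the four cells. By (A1),

$$\sum_C|\alpha(C)\beta(C)|\le|\sigma|+\max_C|\gamma(C)|+\max_C|\Delta(C)|.$$

The right side has root mean square at most $2\epsilon_2+2\|\gamma\|_*+\epsilon_2\le12\epsilon_2$. Taking root mean squares in (A4), and using (A10) and the independence of $V$ and $V'$, gives

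$$\|\alpha\|_*\|\beta\|_*\le27\epsilon_2.$$

Now (A2), (A10) and (A12) yield

$$\int\rho^2|\operatorname{Cov}(f,g\mid W=\cdot)|\le|\sigma|\|\rho\|_2^2+\|\rho\|_2\|\dot\gamma\|_2+\|\dot\alpha\|_2\|\dot\beta\|_2\le K\epsilon_2^\vartheta.$$

Maximising over $h$ proves (a).

(b) Let $m=(q+1)/2$. Apply Lemma A.5 to $S_{\dot\alpha}(u,\cdot)$ and $S_{\dot\beta}(u,\cdot)$, and integrate over $u$. By (A6), (A10) and (A11),

$$\Big|\int\dot\alpha\dot\beta\Big|\le K(\eta^{-q-1}\epsilon_1+\eta^s)\qquad\text{for all }\eta>0.$$

Optimising over $\eta$ gives the bound $K\epsilon_1^{s/(s+q+1)}$. The integrals of the other two terms in (A2) are bounded by $K\epsilon_1^\vartheta\le K\epsilon_1^{s/(s+q+1)}$. This proves (b).

(c) Fix a smooth density $\rho$ compactly supported in the unit ball. Put $c_N(w)=N^{-s}\cos(N\mathbf 1^\top w)$, and let

$$\Pr(X_j=x,Y=y\mid W=w)=\tfrac14\{1+xy\,c_N(w)\},\qquad x,y\in\{-1,1\},$$

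with one slice for each value of $Y$. The function $\phi_N=\rho c_N$ satisfies

$$\widehat\phi_N(\xi)=\tfrac12N^{-s}\{\widehat\rho(\xi-N\mathbf 1)+\widehat\rho(\xi+N\mathbf 1)\}.$$

Since $\widehat\rho$ decreases rapidly, Condition 3.1 holds uniformly in $N\ge1$. Also, $\delta=\frac12\int\rho^2|c_N|\asymp N^{-s}$ and $\Delta_{jh}(C)=\pm\frac12\int_C\phi_N$. Hence

$$\omega_j^{(k)}=2^{k-1}\iint\Gamma(w-w')^k\phi_N(w)\phi_N(w')\,dw\,dw'.$$

Multiply $\Gamma^k$ by a smooth compactly supported function equal to one on $\{|w|\le2\}$. The product has Fourier transform $O\{(1+|\xi|)^{-q-1}\}$. Indeed, $\Gamma^k$ is a polynomial in $|w|$, and away from the origin the Fourier transform of $|w|^i$ is zero for even $i$ and a multiple of $|\xi|^{-q-i}$ for odd $i$. By Plancherel's theorem,

$$\omega_j^{(k)}=O(N^{-2s-q-1})=O(\delta^{\nu_2}).$$

For an orthant $C$, one integration by parts in each coordinate gives $\int_C\phi_N=O(N^{-s-q})$, uniformly in the vertex. Thus $\omega_j^{\rm orth}=O(\delta^{2+2q/s})$. ■

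**Proof of Theorem 3.5:** We drop the superscript $k$ and put $x=2\log(np)$. Write $E_n$ for the empirical mean, $I_C=I(W\in C)$, and $\hat R_{h,C}$ for the empirical version of $\bar R_{h,C}$. For a fixed cell,

$$\widehat\Delta_{jh}(C)-\Delta_{jh}(C)=(E_n-E)(X_jR_hI_C)-\hat R_{h,C}(E_n-E)(X_jI_C)-(\hat R_{h,C}-\bar R_{h,C})E(X_jI_C).$$

By sub-Gaussian concentration, the first two terms are $O(\sqrt{x/n})$ outside an event of probability $O(e^{-x})$.

For the third term, note that $|E(X_jI_C)|\le\mu(C)^{1/2}$. If $\mu(C)\le16x/n$, the term is at most $4\sqrt{x/n}$ in absolute value. Otherwise, Chernoff's bound shows that the cell contains at least $n\mu(C)/2$ observations with probability at least $1-e^{-2x}$. Given such a count, Hoeffding's inequality bounds the term by $\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

Let $\tilde\omega_j$ be the average of $\sum_{C,h}\Delta_{jh}(C)^2$ over the sampled cuts. A union bound over the $2^knHp$ combinations, followed by the triangle inequality, gives

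$$\max_j|\widehat\omega_j^{1/2}-\tilde\omega_j^{1/2}|=O(\sqrt{x/n})$$

with probability tending to one.

By (A9), $\tilde\omega_j$ is an average of $n$ independent variables in $[0,1]$ with mean $\omega_j$. Bernstein's inequality gives $|\tilde\omega_j-\omega_j|\le\sqrt{2\omega_jx/n}+x/n$ with probability at least $1-2e^{-x}$. On this event, $|\tilde\omega_j^{1/2}-\omega_j^{1/2}|\le3\sqrt{x/n}$.

By Theorem 3.4, every $j\in\mathcal A$ has $\omega_j\ge\eta_n^2:=c(a_0n^{-b_0})^{\nu_k}$. Our assumptions give $x/n=o(\eta_n^2)$. So, with probability tending to one,

$$\max_j|\widehat\omega_j^{1/2}-\omega_j^{1/2}|\le\eta_n/4.$$

On this event, any index $j$ ranked at least as high as an active one satisfies $\omega_j\ge\eta_n^2/4$.

Finally, $\sum_j\{E(X_j\zeta)\}^2\le\lambda_{\max}E\zeta^2$. Summing (A9) over cells and slices therefore gives $\sum_j\omega_j\le\lambda_{\max}$. At most $4\lambda_{\max}/\eta_n^2$ indices can have $\omega_j\ge\eta_n^2/4$, which proves the theorem with $K=4/(ca_0^{\nu_k})$. ■
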